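# Generalized quasi-variational inequalities with d.c. data: Finiteness and stability for almost every perturbation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Morgan and Romaniello studied when limits of dual solutions of perturbed generalized quasi-variational inequalities solve the limit problem. We study the converse question, in finite dimensions. The data are differences of convex functions, convex in the decision variable, and they depend on the state through a locally Lipschitz map. Constant vectors are added to this map, to the operator and to the constraints. For almost every choice of these vectors, all Kuhn–Tucker pairs are isolated, and all are recovered along every admissible approximation. Their number is odd if the ground set is compact and the constraint sets are nonempty. After a further generic linear perturbation of the constraints, the same holds for primal solutions without a constraint qualification. For semiconvex data we also obtain the sharp rate of convergence. The main tool is a rectifiability theorem for parametric proximal maps. The results apply to Social Nash Equilibria.

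*Keywords:* Generalized quasi-variational inequality; Dual problem; Generalized Kuhn–Tucker conditions; D.c. function; Generic finiteness; Stability

## 1. Introduction

In [1,2], Morgan and Romaniello developed a duality scheme for the problem

$$(VP)\qquad \text{find } x\in K(x) \text{ and } x^*\in T(x) \text{ with } \langle x^*,y-x\rangle\ge 0 \text{ for all } y\in K(x).$$

Here we take $X=\mathbb R^h$, a set-valued operator $T$ on $X$, and

$$K(x)=\{y\in C \mid f_j(x,y)\le 0,\ j=1,\dots,m\},$$

where each $f_j(x,\cdot)$ is convex. The ground set $C$ is nonempty, closed and convex; in [2], $C=X$.

Write $F=(f_1,\dots,f_m)$, and let $\partial_2$ be the subdifferential in the second variable. A *Kuhn–Tucker pair* is a point $(x,u)\in X\times\mathbb R^m_+$ such that

- $(KT)_1$ $\ x\in K(x)$;
- $(KT)_2$ $\ 0\in T(x)+\sum_j u_j\partial_2f_j(x,x)+N_C(x)$;
- $(KT)_3$ $\ \langle u,F(x,x)\rangle=0$.

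The first component of such a pair solves $(VP)$. The dual problem $(DVP)$ is the variational inequality on $\mathbb R^m_+$ with operator $G(u)=\{-F(x,x)\mid (x,u)\text{ satisfies }(KT)_2\}$. Its solutions are exactly the second components of Kuhn–Tucker pairs.

The stability considered in [2] means that limits of perturbed solutions are solutions. It leaves open whether the perturbed problems have solutions, and whether a given solution is approached by them. Our aim is to answer both questions for almost every member of a finite dimensional family of problems, without differentiability or monotonicity.

A real function on a Euclidean space is *d.c.* if it is a difference of two finite convex functions. This is a local property. It holds for $C^2$ functions and is preserved by sums, products, and finite maxima and minima [3]. We assume:

**(H)** The maps $A:X\to\mathbb R^k$ and $S:X\to X$ are locally Lipschitz. The functions $\varphi_0,\dots,\varphi_m:\mathbb R^k\times X\to\mathbb R$ are d.c. and convex in the second variable.

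For $\omega=(\sigma,p,b)\in\mathbb R^k\times X\times\mathbb R^m$, the problem $(VP)_\omega$ has the data

$$f_{0,\omega}(x,y)=\varphi_0(A(x)+\sigma,y)-\langle p,y\rangle,\qquad T_\omega(x)=S(x)+\partial_2f_{0,\omega}(x,x),$$

$$f_{j,\omega}(x,y)=\varphi_j(A(x)+\sigma,y)-b_j\qquad(j=1,\dots,m).$$

A sequence of problems $(VP)_n$, with data $T_n,f^n_j$ and the same set $C$, is an *admissible approximation* of $(VP)_\omega$ if:

**(H$_n$)** Each $T_n$ is upper semicontinuous with nonempty compact convex values. The sequence $(T_n)_n$ is uniformly bounded on bounded sets, and $\operatorname{Limsup}_n\operatorname{graph}T_n\subseteq\operatorname{graph}T_\omega$. For $j=1,\dots,m$, each $f_j^n$ is continuous and convex in $y$, and $f^n_j\to f_{j,\omega}$ uniformly on bounded subsets of $X\times X$.

The approximating data need not be d.c. Unlike [2], we require convergence off the diagonal, because the diagonal does not determine $\partial_2f_j$. Limits of sets are taken in the sense of Painlevé–Kuratowski.

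Section 2 contains the rectifiability theorem. Section 3 shows that, for almost every $\omega$, the Kuhn–Tucker pairs are isolated and form the limit of the Kuhn–Tucker sets of every admissible approximation. Examples show that $\sigma$ cannot be omitted and that d.c. regularity cannot be replaced by $C^{1,\alpha}$ regularity with $\alpha<1$. Section 4 treats the primal problem, and Section 5 treats pseudo-games.

Generic finiteness theorems go back to Debreu [4] and Harsanyi [5]. They are available for smooth programs and pseudo-games [6,7], polynomial pseudo-games [8], Lipschitz equations [9] and semi-algebraic problems [10]. For monotone operators they rest on Minty's parametrization (see [10,11]), which does not control dependence on a parameter. Stability of generic games in the sense of Baire category is proved in [12], and pointwise criteria for smooth pseudo-games are given in [13]. Under (H), strong regularity can fail for every parameter, already for the minimization of a convex function of one variable [10, Section 1].

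The counting in Lemma 2 follows the cap covering idea of Ewald, Larman and Rogers [14]. That idea underlies the measure estimates for subdifferential graphs of d.c. functions in [15]. A measure estimate alone does not give stability. The new step is to use convexity in $y$ to show that the relevant graph is, up to a null set, a countable union of Lipschitz graphs.

## 2. Proximal maps of parametric d.c. functions

We write $|E|$ for Lebesgue measure and $\mathcal H^d$ for Hausdorff measure. Standard facts on Lipschitz maps are taken from [16, Sections 3.1–3.2].

A continuous map $P$ on $\mathbb R^d$ has *property (L)* if:

- its graph has locally finite $\mathcal H^d$ measure;
- there are countably many compact sets, on each of which $P$ is Lipschitz, such that the graph over the complement of their union is $\mathcal H^d$-null.

This property is local. It implies that the graph over any Lebesgue null set is $\mathcal H^d$-null. It passes from $P$ to $\xi\mapsto\Theta(\xi,P(\xi))$ whenever $\Theta$ is locally Lipschitz.

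Let $d=k+h$ and $w=(s,y)\in\mathbb R^k\times X$. Fix a d.c. function $\psi$ such that $\psi(s,\cdot)-\frac12|\cdot|^2$ is convex for all $s$, and put

$$\Sigma=\{(w,z)\mid z\in\partial_2\psi(w)\}.$$

Write $\psi=g_1-g_2$ with $g_1,g_2$ convex. Adding a quadratic to both, we may suppose that $g=g_1+g_2$ is 1-strongly convex. Then $W=\nabla g^*$ is 1-Lipschitz, and $w=W(Z)$ if and only if $Z\in\partial g(w)$.

Let $\pi:\mathbb R^k\times X\to X$ be the projection. We have $\partial_2\psi+\partial_2g_2=\partial_2g_1$ and $\partial_2g_i=\pi\,\partial g_i$. Hence every $(w,z)\in\Sigma$ has a representation

$$z=\pi(\alpha_1-\alpha_2),\qquad \alpha_i\in\partial g_i(w).\tag{1}$$

The first lemma is due to Larman [17] (see also [18]). We include a short proof.

**Lemma 1.** *Almost every $Z\in\mathbb R^d$ lies in the relative interior of $\partial g(W(Z))$.*

**Proof.** For a closed ball $V$ put $g_V(w)=\max_{Z\in V}(\langle Z,w\rangle-g^*(Z))$. On the closed set $E_V=\{w\mid V\cap\partial g(w)\neq\emptyset\}$ we have $\partial g_V(w)=V\cap\partial g(w)$.

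The Monge–Ampère measure of a sum of convex functions is at least the sum of their Monge–Ampère measures [19, Chapter 2]. So, for compact $E\subseteq E_V$ and $0<t<1$, the set $\partial((1-t)g+tg_V)(E)$, which is contained in $\partial g(E)$, has measure at least $(1-t)^d|\partial g(E)|$.

Let $t\to0$. It follows that almost every $Z\in\partial g(E_V)$ equals $(1-t)Z_1+tZ_2$ for some $t\in(0,1)$, $Z_1\in\partial g(W(Z))$ and $Z_2\in V\cap\partial g(W(Z))$.

Discard the exceptional sets for all balls with rational center and radius. For a remaining $Z$, choose such a ball that meets $\partial g(W(Z))$, and meets it only in its relative interior. Then $Z_2$, and hence $Z$, is a relative interior point. $\square$

Where $W$ is differentiable, let $H(Z)$ be the upper left $k\times k$ block of its derivative.

**Lemma 2.** *For compact $E\subseteq\mathbb R^d$, the set $\Sigma_E=\{(w,z)\in\Sigma\mid w\in E\}$ has finite $\mathcal H^d$ measure. It is $\mathcal H^d$-null if $H(Z)$ is singular for almost every $Z\in W^{-1}(E)$.*

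**Proof.** For $0<r<1$ define

$$B(Z)=\{\zeta\mid g^*(Z+\zeta)+g^*(Z-\zeta)-2g^*(Z)\le r^2\}.$$

This is a symmetric compact convex set containing the ball of radius $r$.

Let $Z'=Z+\zeta_0$ with $\zeta_0\in\frac12B(Z)$, and put $w=W(Z)$, $w'=W(Z')$. Take any decompositions $Z=\alpha_1+\alpha_2$ and $Z'=\alpha_1'+\alpha_2'$ with $\alpha_i\in\partial g_i(w)$ and $\alpha_i'\in\partial g_i(w')$. We claim that

$$\tfrac14B(Z)\subseteq B(Z')\subseteq2B(Z),\qquad |w'-w|\le r,\qquad \alpha_i'-\alpha_i\in2B(Z).\tag{2}$$

The function $D(\zeta)=g^*(Z+\zeta)-g^*(Z)-\langle w,\zeta\rangle$ is convex and nonnegative. It satisfies $D(0)=0$, $D\le r^2$ on $B(Z)$, and $D(\zeta_0)+D(-\zeta_0)\le r^2/2$.

For $\zeta\in\frac12B(Z)$ we have $D(\zeta_0+\zeta)+D(\zeta_0-\zeta)-2D(\zeta_0)\le2r^2$. Halving $\zeta$ gives the first inclusion. For $\zeta\in B(Z')$, convexity gives

$$D(\zeta/2)+D(-\zeta/2)\le\tfrac12\big[D(\zeta_0+\zeta)+D(\zeta_0-\zeta)\big]+D(-\zeta_0)\le r^2,$$

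which is the second inclusion. Next,

$$|w'-w|^2\le\langle\zeta_0,w'-w\rangle\le D(2\zeta_0)-D(\zeta_0)\le r^2.$$

Put $\eta_i=\alpha_i'-\alpha_i$. From $g^*(\alpha_1'+\alpha_2)\le g_1^*(\alpha_1')+g_2^*(\alpha_2)$ we obtain

$$D(\eta_1)\le g_1(w)-g_1(w')+\langle\alpha_1',w'-w\rangle\le\langle\eta_1,w'-w\rangle.$$

The same holds for $\eta_2$, so $D(\eta_1)+D(\eta_2)\le r^2$. Since $-\eta_1=\eta_2-\zeta_0$,

$$D(\eta_1/2)+D(-\eta_1/2)\le\tfrac12\big[D(\eta_1)+D(\eta_2)+D(-\zeta_0)\big]\le r^2.$$

By symmetry in the two indices, (2) follows.

Now choose a maximal family $(w_l,z_l)$, $l=1,\dots,J$, in $\Sigma_E$ with $\max(|w_l-w_{l'}|,|z_l-z_{l'}|)>2r$ for $l\ne l'$. Let $Z_l$ be the sum $\alpha_1+\alpha_2$ from a representation (1) of $(w_l,z_l)$.

Fix $Z'$, together with a decomposition, and consider the indices $l$ with $Z'\in Z_l+\frac12B(Z_l)$. By (2), their points $w_l$ lie within $r$ of $W(Z')$. So the balls of radius $r$ around their points $z_l$ are disjoint. Again by (2), these balls lie in $\pi(\alpha_1'-\alpha_2')+17\,\pi B(Z')$. There are therefore at most $c\,r^{-h}|\pi B(Z')|$ such indices. Here and below, $c$ depends only on $d$.

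On the other hand, the integral of $1/|B(Z')|$ over $Z_l+\frac12B(Z_l)$ is at least $4^{-d}$. Summing over $l$ gives

$$Jr^d\le c\int_{\{\operatorname{dist}(W(Z),E)\le r\}}\theta_r(Z)\,dZ,\qquad \theta_r(Z)=\frac{r^k|\pi B(Z)|}{|B(Z)|}.\tag{3}$$

Let $B_0=B(Z)\cap(\mathbb R^k\times\{0\})$. Each fibre of $B(Z)$ over $\frac12\pi B(Z)$ contains a translate of $\frac12B_0$. Hence $\theta_r(Z)\le2^dr^k/|B_0|\le c$.

Suppose that $H(Z)e=0$ with $e\ne0$. The second difference of $g^*$ at $Z$ with increment $(te,0)$ is then $o(t^2)$. So $B_0/r$ contains the unit ball and a segment whose length tends to infinity as $r\to0$. Thus $\theta_r(Z)\to0$.

By maximality, $\Sigma_E$ is covered by $J$ sets of diameter at most $6r$. The domains in (3) are bounded and decrease to $W^{-1}(E)$. Both assertions follow by letting $r\to0$ and using dominated convergence. $\square$

**Theorem 3.** *Let $\varphi:\mathbb R^k\times X\to\mathbb R$ be d.c. and convex in the second variable. Then the map*

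$$P(s,z)=\operatorname*{argmin}_{y\in C}\ \big\{\varphi(s,y)+\tfrac12|y-z|^2\big\}$$

*has property (L).*

**Proof.** The map is continuous by strong convexity. On a bounded set of points $(s,z)$, the normal vectors to $C$ in the optimality condition are bounded. So $P$ coincides there, for large $L$, with the unconstrained proximal map of $\varphi+L\,d_C$, where $d_C$ is the distance to $C$. We may therefore suppose that $C=X$.

With $\psi=\varphi+\frac12|y|^2$, the graph of $P$ is $\Sigma$, up to the order of coordinates. It has locally finite measure by Lemma 2.

*Step 1: removal of a null set.* By Lemma 1 there is a $\sigma$-compact set $\mathcal Z$, of full measure in $\{Z\mid H(Z)\text{ exists and is invertible}\}$, such that each $Z\in\mathcal Z$ lies in the relative interior of $\partial g(W(Z))$. By Lemma 2, $\Sigma_E$ is null for every compact $E$ disjoint from $W(\mathcal Z)$. By inner regularity, $\mathcal H^d$-almost every $(w_0,z_0)\in\Sigma$ has $w_0\in W(\mathcal Z)$.

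*Step 2: a one-sided estimate.* Take such a point, with $w_0=(s_0,y_0)=W(Z)$ and $Z\in\mathcal Z$. We claim that there are $a_0\in\mathbb R^k$ and an integer $\Lambda\ge1$ with the following property. For every $s$ with $|s-s_0|\le1/\Lambda$ there is $y$ such that

$$\begin{gathered}|y-y_0|\le\Lambda|s-s_0|,\\ \psi(s,y)\le\psi(w_0)+\langle a_0,s-s_0\rangle+\langle z_0,y-y_0\rangle+\Lambda|s-s_0|^2.\end{gathered}\tag{4}$$

Since $W$ is continuous and $H(Z)$ is invertible, Brouwer's theorem gives, for $s$ near $s_0$, a vector $\zeta=O(|s-s_0|)$ such that $w=W(Z+(\zeta,0))$ has first component $s$. Then $|w-w_0|\le|\zeta|$ and

$$R_Z:=g(w)-g(w_0)-\langle Z,w-w_0\rangle\le\langle\zeta,s-s_0\rangle=O(|s-s_0|^2).$$

Represent $z_0$ as in (1), put $Z_0=\alpha_1+\alpha_2$, and define $R_{Z_0}$ in the same way. As $Z$ is a relative interior point, $Z-t(Z_0-Z)\in\partial g(w_0)$ for some $t>0$. The subgradient inequality for this vector gives $R_{Z_0}\le(1+1/t)R_Z$.

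The remainders of $g_1$ and $g_2$ at $w$, relative to $\alpha_1$ and $\alpha_2$, are nonnegative and have sum $R_{Z_0}$. Hence

$$\psi(w)-\psi(w_0)-\langle\alpha_1-\alpha_2,w-w_0\rangle\le R_{Z_0}.$$

This proves (4), with $a_0$ the first component of $\alpha_1-\alpha_2$.

*Step 3: Lipschitz coordinates.* Fix $\Lambda$ and a closed ball in $\mathbb R^k$ of diameter $1/\Lambda$. Let $Q$ be the set of quadruples $(s_0,y_0,z_0,a_0)$ of norm at most $\Lambda$ such that $s_0$ is in this ball, $(s_0,y_0,z_0)\in\Sigma$, and (4) holds. The set $Q$ is compact. By Steps 1 and 2, the projections of countably many such sets cover almost all of $\Sigma$.

Take two points of $Q$, indexed by 0 and 1, and write $\Delta s=s_1-s_0$, and so on. Apply (4) at the first point with $s=s_1$, obtaining $y_0'$. Strong convexity of $\psi(s_1,\cdot)$ at $y_1$ then gives

$$\psi(w_1)-\psi(w_0)+\tfrac12|y_0'-y_1|^2\le\langle a_0,\Delta s\rangle+\langle z_1,\Delta y\rangle+\Lambda|\Delta z||\Delta s|+\Lambda|\Delta s|^2.$$

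Add the same inequality with the indices exchanged, and use $|y_0'-y_1|^2\ge\frac12|\Delta y|^2-\Lambda^2|\Delta s|^2$. For some $\kappa>0$ depending only on $\Lambda$, we obtain

$$\tfrac14|\Delta y|^2+\langle\Delta a,\Delta s\rangle\le\kappa\,(|\Delta s|^2+|\Delta z|^2).\tag{5}$$

As in Minty's parametrization, put $t=2\kappa s-a$. Then

$$\tfrac14|\Delta y|^2+\kappa|\Delta s|^2\le\langle\Delta t,\Delta s\rangle+\kappa|\Delta z|^2.$$

Thus $(s,y,z,a)$ is a Lipschitz function of $(t,z)$, defined on a compact subset of $\mathbb R^d$.

At density points where a Lipschitz extension of this function is differentiable, (5) passes to the derivatives. Any direction annihilated by the derivatives of $s$ and $z$ is therefore annihilated by that of $y$. So, where the derivative of $(t,z)\mapsto(s,z)$ is singular, that of $(t,z)\mapsto(s,y,z)$ has rank less than $d$. By the area formula, this part contributes an $\mathcal H^d$-null subset of $\Sigma$.

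Up to a null set, the remaining part is a countable union of compact sets on which $(t,z)\mapsto(s,z)$ is bi-Lipschitz. On their images $P$ is Lipschitz. $\square$

Property (L) does not provide differentiability in the ordinary sense, so the local degree needs a separate argument.

**Lemma 4.** *Let $\Phi:\mathbb R^d\to\mathbb R^d$ have property (L). For almost every $\omega$, every point of $\Phi^{-1}(\omega)$ is isolated in this set and has local degree $\pm1$.*

**Proof.** The measure $\mu(E)=\mathcal H^d(\text{graph of }\Phi\text{ over }E)$ is locally finite and absolutely continuous. In particular, $\Phi$ maps null sets to null sets.

A Lipschitz map agrees with $C^1$ maps on countably many sets covering almost all of its domain, and the critical values of these maps are null. After removing a set with null image, we can therefore cover $\mathbb R^d$ by countably many compact sets $E$ of the following kind: for some invertible matrix $M$, the map $e(\xi)=M\Phi(\xi)-\xi$ is $\frac1{10}$-Lipschitz on $E$.

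Fix such an $E$ and replace $\Phi$ by $M\Phi$. Let $E'$ be the set of points of $E$ that fail to be isolated in their fibre with local degree 1. It suffices to show that $E'$ is null.

For almost every $\xi_0\in E$, the balls $B_r$ centered at $\xi_0$ satisfy $\mu(B_r\setminus E)=o(r^d)$. Translate so that $\xi_0=\Phi(\xi_0)=0$. On $B_r$ define

$$\widetilde\Phi(\xi)=\xi+\min\{1,\,2-2|\xi|/r\}\;\Pi(e(\xi)),$$

where $\Pi$ is the projection onto $B_{r/8}$. This map has four properties.

- It is the identity on $\partial B_r$.
- It is injective on $E\cap B_r$, where $\widetilde\Phi-\mathrm{id}$ is $\frac3{10}$-Lipschitz.
- It equals $\Phi$ near each point of $E\cap B_{r/3}$.
- It is a Lipschitz function of $(\xi,\Phi(\xi))$, with a constant independent of $r$. Hence $|\widetilde\Phi(B_r\setminus E)|=o(r^d)$.

Let $\xi\in E\cap B_{r/3}$ with $\Phi(\xi)\notin\widetilde\Phi(B_r\setminus E)$. Then $\xi$ is the only preimage of $\Phi(\xi)$ under $\widetilde\Phi$. Its local degree is thus the total degree, which is 1, and so $\xi\notin E'$.

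Since $\Phi$ is bi-Lipschitz on $E$, the outer measure of $E'\cap B_{r/3}$ is $o(r^d)$. By the density theorem, $E'$ is null. $\square$

## 3. Stability of the Kuhn–Tucker conditions and of the dual problem

Let $KT_\omega$ and $D_\omega$ be the sets of Kuhn–Tucker pairs and of dual solutions of $(VP)_\omega$. Define $KT_n$ and $D_n$ in the same way for $(VP)_n$.

**Theorem 5.** *Assume (H). For almost every $\omega$ the following hold.*

1. *Every bounded subset of $KT_\omega$ is finite, and each $x$ has at most one multiplier $u$.*
2. *For every admissible approximation, $\operatorname{Lim}_nKT_n=KT_\omega$ and $D_\omega\subseteq\operatorname{Liminf}_nD_n$. If the sets $\{x\mid x\in K_n(x)\}$ lie in a common bounded set, then $\operatorname{Lim}_nD_n=D_\omega$.*
3. *If $C$ is compact and $K_\omega(x)\ne\emptyset$ for all $x\in C$, then every solution of $(VP)_\omega$ has a multiplier, and the number of solutions is finite and odd.*

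The exceptional set does not depend on the approximation.

**Proof.** Write $v=v^+-v^-$ for the positive and negative parts of $v\in\mathbb R^m$. The Lagrangian

$$\ell(s,v,y)=\varphi_0(s,y)+\sum_jv_j^+\varphi_j(s,y)$$

is d.c. and convex in $y$. For $\xi=(s,v,z)$, let $y=P(\xi)$ minimize $\ell(s,v,\cdot)+\frac12|\cdot-z|^2$ on $C$, and put

$$\Phi(\xi)=\Big(s-A(y),\ \ S(y)+z-y,\ \ \big(\varphi_j(s,y)+v_j^-\big)_{j=1}^m\Big).$$

By Theorem 3, with parameter $(s,v)$, the maps $P$ and $\Phi$ have property (L). The optimality condition for $P$ shows that

$$(x,u)\longmapsto\big(A(x)+\sigma,\ u+F_\omega(x,x),\ x+p-S(x)\big)\tag{6}$$

is a bijection from $KT_\omega$ onto $\Phi^{-1}(\omega)$, with inverse $\xi\mapsto(P(\xi),v^+)$. Fix $\omega$ as in Lemma 4.

*Proof of 1.* The set $\Phi^{-1}(\omega)$ is closed and discrete, and (6) maps bounded sets to bounded sets. The multipliers of a given $x$ form a convex set, so there is at most one.

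*Proof of 2.* By (H$_n$), if $x_n\to x$, then any vectors in $\partial_2f_j^n(x_n,x_n)$ form a bounded sequence with cluster points in $\partial_2f_{j,\omega}(x,x)$. Passing to the limit in the Kuhn–Tucker conditions gives $\operatorname{Limsup}_nKT_n\subseteq KT_\omega$.

For the converse, let $(\bar x,\bar u)\in KT_\omega$ correspond to $\bar\xi=(\bar s,\bar v,\bar z)$. Let $U$ be a small closed ball around $(\bar s,\bar v,\bar x)$. On $U$ define

$$\Psi_n(s,v,y)=\Big(s-A(y)-\sigma,\ \ T_n(y)+\sum_jv_j^+\partial_2f^n_j(y,y)+L\,\partial d_C(y),\ \ F_n(y,y)+v^-\Big),$$

and define $\Psi$ likewise from the data of $(VP)_\omega$. These maps are upper semicontinuous with nonempty compact convex values.

Choose $L$ larger than a uniform bound for the other terms of the second component. Subgradients of $d_C$ have norm one outside $C$. So a zero of $\Psi_n$ has $y\in C$ and gives $(y,v^+)\in KT_n$. For the same reason, if $U$ is small, its center is the only zero of $\Psi$.

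Let $P^L$ be the unconstrained proximal map of $\ell+L\,d_C$, and define $\Phi^L$ from it as above. Increasing $L$, we have $\Phi^L=\Phi$ near $\bar\xi$. Put $\beta(\xi)=(s,v,P^L(\xi))$ and $\Omega=\beta^{-1}(\operatorname{int}U)$. The set $\Omega$ is open and bounded, and $\beta(\partial\Omega)\subseteq\partial U$. Moreover,

$$\Phi^L(\xi)-\omega\in\Psi(\beta(\xi))\quad\text{whenever their common first component vanishes.}\tag{7}$$

Thus $\bar\xi$ is the only zero of $\Phi^L-\omega$ in $\overline\Omega$, and $\deg(\Phi^L,\Omega,\omega)=\pm1$.

Consider the homotopy

$$(1-t)(\Phi^L-\omega)+t\,\Psi_n\circ\beta,\qquad 0\le t\le1.$$

Suppose that it has a zero on $\partial\Omega$ for infinitely many $n$. In the limit we get $0\in(1-t)(\Phi^L(\xi)-\omega)+t\Psi(\beta(\xi))$ for some $t$ and some $\xi\in\partial\Omega$. By (7) and convexity, $0\in\Psi(\beta(\xi))$. This is impossible because $\beta(\xi)\in\partial U$.

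The degree for upper semicontinuous maps with compact convex values [20] now gives a zero of $\Psi_n$ in $U$ for all large $n$. Since $U$ is arbitrarily small, $(\bar x,\bar u)\in\operatorname{Liminf}_nKT_n$. The assertions on $D_\omega$ follow by projection.

*Proof of 3.* The continuous function

$$\gamma(\omega)=\max_{x\in C}\min_{y\in C}\max_{j\ge1}f_{j,\omega}(x,y)$$

decreases by $t$ when $t$ is added to every $b_j$. Its zero set is therefore null, and we discard it. (If $m=0$ there is nothing to discard.) The hypothesis now gives Slater's condition with a uniform margin. So every solution has a multiplier, and the multipliers are bounded. By part 1, the number of solutions is the finite cardinality of $\Phi^{-1}(\omega)$.

We compute the total degree by two deformations. First fix $y_0\in C$ and deform $A$ to a constant through the maps $y\mapsto A((1-t)y+ty_0)$. Then replace $S,\varphi_j,b$ by $\theta S,\ \theta\varphi_j,\ \theta b+(1-\theta)\mathbf 1$, with $\theta$ decreasing from 1 to 0. Slater's condition holds uniformly throughout, so the zeros of $\Phi-\omega$ stay bounded. The final map is

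$$(s,v,z)\longmapsto\big(s-A(y_0)-\sigma,\ \ z-\operatorname{proj}_C(z)-p,\ \ v^--\mathbf 1\big),$$

which has degree $\pm1$ on a large box. Each local degree of $\Phi$ is $\pm1$, so the number of zeros is odd. $\square$

Call a function *semiconvex* if, on each ball, it becomes convex after adding a multiple of the squared norm. Such functions are d.c.

**Theorem 6.** *Assume (H), with $\varphi_0,\dots,\varphi_m$ semiconvex. For almost every $\omega$ and every $(\bar x,\bar u)\in KT_\omega$ there is $c>0$ with the following property.*

*Consider an admissible approximation with $T_n(x)=S_n(x)+\partial_2f_0^n(x,x)$, where $f_0^n$ is convex in $y$. Suppose that $|S_n-S|\le\varepsilon_n$ near $\bar x$ and $|f_j^n-f_{j,\omega}|\le\varepsilon_n$ near $(\bar x,\bar x)$ for $j=0,\dots,m$, on fixed neighborhoods, with $\varepsilon_n\to0$. If $(x_n,u_n)\in KT_n$ converges to $(\bar x,\bar u)$, then for large $n$*

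$$|x_n-\bar x|+|u_n-\bar u|\le c\sqrt{\varepsilon_n}.$$

**Proof.** Multiplying $S$, all the $\varphi_j$, $p$ and $b$ by a constant in $(0,1]$ does not change the Kuhn–Tucker pairs. Given an integer $R$, we may thus suppose that $\ell(\cdot,v,\cdot)+\frac14|s|^2+\frac14|y|^2$ is convex for $|s|,|v|,|y|\le R$. It suffices to treat, for each $R$, the points $\xi$ of the open set where $|s|,|v|,|P(\xi)|<R$.

For fixed $v$, the function

$$(s,z)\longmapsto\min_{y\in C,\ |y|\le R}\big\{\ell(s,v,y)+\tfrac12|y|^2-\langle z,y\rangle\big\}+\tfrac14|s|^2+|z|^2$$

is convex for $|s|<R$. On our open set its gradient in $z$ is $2z-P$. The subdifferential of a convex function is differentiable almost everywhere [11, Chapters 12–13], and $P$ is locally Lipschitz in $v$. So $P$ and $\Phi$ are pointwise Lipschitz almost everywhere on this set. By Stepanov's theorem they are differentiable almost everywhere on it.

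Null sets and critical points have null image under $\Phi$. For almost every $\omega$, therefore, $P$ and $\Phi$ are differentiable at the point $\bar\xi$ given by (6), and $\Phi'(\bar\xi)$ is invertible.

Put

$$\xi_n=(s_n,v_n,z_n)=\big(A(x_n)+\sigma,\ u_n+F_n(x_n,x_n),\ x_n+p-S(x_n)\big),\qquad y_n=P(\xi_n).$$

Then $\xi_n\to\bar\xi$ and $y_n\to\bar x$. Let $\chi_n(y)=\ell(s_n,v_n,y)+\langle S(x_n)-p,y\rangle$. By the definition of $y_n$,

$$\chi_n(y_n)+\tfrac12|y_n-x_n|^2\le\chi_n(x_n).$$

The point $x_n$ minimizes the perturbed Lagrangian on $C$. Near $\bar x$, that function differs from $\chi_n$ by a constant plus $O(\varepsilon_n)$. Hence $\chi_n(x_n)\le\chi_n(y_n)+O(\varepsilon_n)$, and so $|y_n-x_n|=O(\sqrt{\varepsilon_n})$.

It follows that $|\Phi(\xi_n)-\omega|=O(\sqrt{\varepsilon_n})$. Differentiability at $\bar\xi$ gives the same bound for $|\xi_n-\bar\xi|$, and then for $|y_n-\bar x|$. $\square$

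The rate is sharp. Replacing $\frac12(y-p)^2$ by $\max\{\frac12(y-p)^2,\varepsilon\}$ creates minimizers at distance $\sqrt{2\varepsilon}$ from $p$, for every $p$. We do not prove a rate for general d.c. data.

The next two examples concern the hypotheses of Theorem 5.

**Example 7.** *The parameter $\sigma$ cannot be omitted.* Let $X=C=\mathbb R^2$, $m=0$, $S=0$, $A=\mathrm{id}$ and

$$\varphi_0(s,y)=|y_1+s_2|+|s_1+y_2|+\tfrac12|y|^2.$$

Take $\sigma=0$. The point $(t,-t)$ is a solution whenever $|t-p_1|\le1$ and $|t+p_2|\le1$. This gives a segment of solutions for every $p$ with $|p_1+p_2|<2$.

Now replace each absolute value $|\tau|$ by $(\tau^2+n^{-2})^{1/2}$. The operator becomes the gradient of a strongly convex function, so each approximating problem has exactly one solution. Parts 1 and 2 of Theorem 5 both fail on an open set of vectors $p$.

**Example 8.** *Hölder continuous derivatives do not suffice.* Let $X=C=\mathbb R$, $m=0$, $S=0$ and $A=\mathrm{id}$. With $M_i=2^{i^2}$ and $\lambda_i=M_i^{\,i}$, put

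$$\varphi_0(s,y)=\tfrac12y^2-\sum_{i\ge1}M_i^3\lambda_i^{-2}\cos\big(\lambda_is+\lambda_iM_i^{-2}y\big).$$

This function is locally $C^{1,\alpha}$ for every $\alpha<1$, because $\sum M_i^3\lambda_i^{\alpha-1}<\infty$. It is strongly convex in $y$, because $\sum M_i^{-1}<1$. The solutions are the roots of

$$x-p+\sum_ia_i\sin(\nu_ix+\lambda_i\sigma)=0,\qquad a_i=M_i/\lambda_i,\quad\nu_i=\lambda_i(1+M_i^{-2}).$$

The part of the left side preceding the $i$-th term has a zero. It is Lipschitz with constant $L_i=1+2\sum_{l<i}M_l=o(M_i)$. For large $i$, within distance $a_i/(4L_i)$ of that zero, the left side differs from its $i$-th term by at most $a_i/2$.

The number of periods of the $i$-th term in this interval tends to infinity, and each period contains a root. So for every $(\sigma,p)$ the solution set is bounded and infinite.

## 4. Stability of the primal problem

A primal solution may have no multiplier. We show that a generic linear perturbation of the constraints excludes this. To cover games, the perturbation must respect a product structure.

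We say that the problem *splits into $N$ blocks* if $C=C_1\times\dots\times C_N$, $\varphi_0(s,y)=\sum_i\varphi_{0i}(s,y_i)$, and each constraint function $\varphi_j$ depends on $y$ only through one block $y_{i(j)}$. Every problem splits with $N=1$. For $q\in X$, the *$q$-tilted* problem is obtained by replacing $\varphi_j$ with $\varphi_j-\langle q_{i(j)},y_{i(j)}\rangle$ for $j\ge1$. It still satisfies (H).

**Theorem 9.** *Assume (H) and fix a splitting. For almost every $q$, the $q$-tilted problem has the following properties for almost every $\omega$.*

1. *Every solution of $(VP)_\omega$ satisfies Slater's condition and has exactly one multiplier. Each bounded set contains finitely many solutions.*
2. *For every admissible approximation in which $f^n_j$ depends on $y$ only through $y_{i(j)}$, the solution sets of $(VP)_n$ converge to the solution set of $(VP)_\omega$.*

**Proof.** Let $I$ be a nonempty set of blocks. Call $(x,u)$, with $u\ge0$, *$I$-abnormal* if it satisfies $(KT)_1$, $(KT)_3$, the blocks $i\notin I$ of $(KT)_2$, and, for each $i\in I$,

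$$\sum_{i(j)=i}u_j=1,\qquad x_i\text{ minimizes }\sum_{i(j)=i}u_jf_{j,\omega}(x,\cdot)\text{ on }C_i.\tag{8}$$

We first show that the set of $(q,\omega)$ admitting an $I$-abnormal pair is null. This set is $\sigma$-compact. By Fubini's theorem we may fix $q_i$ for $i\notin I$ and $p_i$ for $i\in I$.

Form the Lagrangian without the costs $\varphi_{0i}$ and the tilts $q_i$ of the blocks $i\in I$. Let $P'$ be its proximal map. For an $I$-abnormal pair put $s=A(x)+\sigma$, $v=u+F_\omega(x,x)$ and

$$z_i=x_i+q_i\quad(i\in I),\qquad z_i=x_i+p_i-S_i(x)\quad(i\notin I).$$

Then $x=P'(s,v,z)$. The remaining parameters are $\sigma$, $(q_i)_{i\in I}$, $(p_i)_{i\notin I}$ and $b$. They have total dimension $k+h+m$ and are locally Lipschitz functions of $(s,v,z,x)$.

By (8), the point $(s,v,z)$ lies in the null set where $\sum_{i(j)=i}v_j^+=1$ for $i\in I$. By Theorem 3, the graph of $P'$ over this set is $\mathcal H^{k+h+m}$-null. This proves the claim.

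For almost every $q$ and almost every $\omega$, there is therefore no abnormal pair and Theorem 5 applies. Fix such parameters.

Let $x_n\to x$, where $x_n$ solves $(VP)_n$ with $x_n^*\in T_n(x_n)$, possibly along a subsequence. Then $x\in K_\omega(x)$, and we may suppose that $x_n^*\to x^*\in T_\omega(x)$. Let $I$ be the set of blocks in which Slater's condition fails at $x$.

For $i\notin I$, Slater's condition holds at $x_n$ with a uniform margin for large $n$. So multipliers for this block exist and are bounded. Their cluster points satisfy the $i$-th block of the Kuhn–Tucker conditions at $x$.

For $i\in I$, separation gives a convex combination of the constraints of block $i$ that is nonnegative on $C_i$. Since $x$ is feasible, its coefficients satisfy (8) and complementarity.

If $I$ were nonempty, we would obtain an $I$-abnormal pair. Hence $I=\emptyset$, the points $x_n$ have bounded multipliers, and $x$ belongs to a Kuhn–Tucker pair. This proves the upper inclusion in part 2, and Theorem 5 gives the lower one. Applied to the constant approximation, the same argument and part 1 of Theorem 5 prove part 1. $\square$

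## 5. Application to convergence of Social Nash Equilibria

Consider $N$ players with nonempty closed convex strategy sets $C_i\subseteq\mathbb R^{h_i}$. Player $i$ has a cost $J_i$ and finitely many constraint functions $g_{ij}$, all defined on $X=\prod_i\mathbb R^{h_i}$. In the pseudo-game $\Gamma(q,\omega)$, player $i$ responds to $x_{-i}$ by solving

$$\min_{y_i\in C_i}\ J_i(y_i,x_{-i}+\sigma_{-i})-\langle p_i,y_i\rangle\quad\text{subject to}\quad g_{ij}(y_i,x_{-i}+\sigma_{-i})-\langle q_i,y_i\rangle\le b_{ij}\ \text{ for all }j.$$

Thus $\sigma_i$ is a constant bias in the way the action of player $i$ reaches the others. A *Social Nash Equilibrium* is a profile $x$ such that each $x_i$ solves the problem of player $i$.

**Corollary 10.** *Suppose that all $J_i$ and $g_{ij}$ are d.c. and convex in $x_i$. For almost every $q$ and almost every $\omega$, the following hold.*

1. *Each bounded set contains finitely many Social Nash Equilibria of $\Gamma(q,\omega)$, and each equilibrium has unique multipliers.*
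2. *Let $\Gamma_n$ be pseudo-games on the same sets $C_i$. Suppose that their costs and constraint functions are continuous, convex in the player's own variable, and converge to those of $\Gamma(q,\omega)$ uniformly on bounded sets. Then the equilibrium sets of $\Gamma_n$ converge to that of $\Gamma(q,\omega)$.*
3. *If the $C_i$ are compact and every player has a feasible reply to every profile of the others, the number of equilibria is odd.*
4. *Under the hypotheses of parts 2 and 3, suppose also that the $J_i$ and $g_{ij}$ are semiconvex. If the data of $\Gamma_n$ are within $\varepsilon_n\to0$ of their limits on a fixed neighborhood of $\prod_iC_i$, the Hausdorff distance between the equilibrium sets is $O(\sqrt{\varepsilon_n})$.*

**Proof.** Take $A=\mathrm{id}$, $S=0$, $\varphi_0(s,y)=\sum_iJ_i(y_i,s_{-i})$ and the constraint functions $g_{ij}(y_i,s_{-i})$. Then (H) holds and the problem splits into $N$ blocks. The solutions of the $q$-tilted problem are the equilibria of $\Gamma(q,\omega)$.

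The games $\Gamma_n$ give an admissible approximation, by the subgradient argument in the proof of Theorem 5 (compare [2, Proposition 11]). Parts 1–3 follow from Theorems 5 and 9.

For part 4, the proof of Theorem 9 shows that every sequence of equilibria of $\Gamma_n$ has a subsequence which, together with its multipliers, converges to one of the finitely many Kuhn–Tucker pairs. Each of these pairs is approached, by Theorem 5. Theorem 6 gives the rate in both directions. $\square$

**Remark 11.** Corollary 10 covers worst-case costs and constraints of the form $\max_{\tau\in\mathcal T}j(x,\tau)$. Here $\mathcal T$ is any compact set, $j$ is convex in the player's own variable, and $j$ and its first two derivatives in $x$ are jointly continuous. Such maxima are semiconvex, but in general they are neither piecewise smooth nor semi-algebraic.

A constraint shared by several players receives a separate level $b_{ij}$ for each of them. The corollary makes no claim about the subfamily in which the constraint stays exactly shared.
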